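# Nearly maximal flow through a processing network with unit node capacities and small refining fractions

Claude

*Autonomous unpublished manuscript*

## Abstract

If the source is the only processing node of a network, the maximal flow value is given by a cut formula of Koene. Here the intermediate nodes are refining nodes as well. Each has capacity 1 and separates its flow into components in its own given proportions. The only freedom left is the choice of an outgoing arc for each component.

It will be shown that Koene's value can still be reached up to a factor $1+O(\gamma\sqrt{\ln(1/\gamma)})$, provided that all fractions at intermediate nodes are at most $\gamma$ and that $\gamma$ is below an absolute constant. The factor does not depend on the size of the network. A factor $1+\gamma/4$ is sometimes unavoidable.

## 1. Introduction

A refining node divides the flow passing through it in given proportions. Koene [6] extended the max-flow min-cut theory of Ford and Fulkerson [3] to networks in which the source is such a node and all other nodes divide their flow freely.

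In many networks the other nodes have no such freedom. A separation unit delivers its components in fixed proportions, and one can only decide where each component is piped. A router that hashes its traffic into a table behaves in the same way [11]. The question is how much of Koene's flow value survives.

If all fractions are small, a single node can imitate any division closely. Its error, however, is passed on, and it changes the size of the components further downstream. Rounding each node to the nearest available division may lose an unbounded factor (Chapter 5).

Two related cases have been studied for unit node capacities.

- Chen et al. [1] treat flows that may not be divided at all. The loss is at most a factor $1+\ln k$, where $k$ is the number of arcs into the sink, and a logarithmic loss can occur. Since all components may be sent along one arc, their upper bound holds for any given fractions.
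- Donovan et al. [2] let each node use $p\ge 2$ arcs, in proportions that may be chosen freely. The loss is then at most $1+1/(p-1)$.

This paper shows that small *prescribed* fractions do almost as well as free ones. For unit node capacities and fractions at most $\gamma\le\gamma_0$, where $\gamma_0$ is an absolute constant, the loss is $1+O(\gamma\sqrt{\ln(1/\gamma)})$. The fractions may be irrational and may differ from node to node. For $p$ equal components the bound is $1+O(\sqrt{\ln p}/p)$.

The main tool, given in Chapter 3, keeps errors bounded under a long sequence of inexact transfers. It builds on the recent proofs of the Komlós conjecture by Guo, Fang and Lu [4] and by Karingula and Lovett [5]. In Chapter 4 the flow problem is reduced to such a sequence. The result is an existence theorem, and no polynomial running time is claimed.

## 2. Problem statement, definitions, assumptions

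A finite directed graph is given with a source $s$, a sink $t$ and a set $V$ of intermediate nodes. No arc enters $s$ or leaves $t$, and there is no arc $(s,t)$. From every node of $V$ there is a chain (a directed path) to $t$. Arcs are uncapacitated. The flow passing through a node of $V$ is called its *throughput*.

**Problem P.** Maximize the value $f$ of a flow from $s$ to $t$ in which every throughput is at most 1 and every arc $(s,j)$ carries $\alpha_jf$. The $\alpha_j>0$ are given and add up to 1.

After splitting the nodes, this is the problem of [6]. Its optimal value is

$$f_P=\min\{\,|Y|/\alpha(Y):\ Y\subseteq V,\ \alpha(Y)>0\,\},$$

where $\alpha(Y)$ is the sum of those $\alpha_j$ for which every chain from $j$ to $t$ meets $Y$.

Now let every $i\in V$ have finitely many *outlets*, with given positive fractions $\beta_{i1},\beta_{i2},\dots$ adding up to 1. Outlet $r$ carries $\beta_{ir}$ times the throughput of $i$. A *connection* assigns every outlet to an arc leaving its node. Several outlets may share an arc.

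**Problem Q.** As problem P, but a connection must be chosen too, and every arc leaving a node of $V$ must carry exactly the flow of the outlets assigned to it.

The optimal value is denoted by $f_Q$. Clearly $f_Q\le f_P$.

**Theorem 1.** *There are absolute constants $\gamma_0>0$ and $C$ with the following property. If all node capacities are 1 and all $\beta_{ir}\le\gamma\le\gamma_0$, then*

$$f_Q\ \ge\ \frac{f_P}{1+C\gamma\sqrt{\ln(1/\gamma)}}. \tag{1}$$

No condition is imposed on the fractions $\alpha_j$ of the source.

For the proof, the source is replaced by supplies $d_j=\alpha_jf_P$, with supply 0 at the other nodes. In an acyclic network a connection determines all throughputs, as nonnegative linear combinations of the supplies. So it suffices to start from any supplies $d\ge0$ that can be sent to $t$ with throughputs at most 1, and to find an acyclic connection under which no throughput exceeds the denominator in (1).

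Such a flow is fixed from now on. Three assumptions are made, none of which is restrictive. They are essentially the reductions of [1, 2]. Every operation below lowers the number of arcs, so the operations can be repeated until all three assumptions hold.

**1. The network is acyclic and has no parallel arcs, and all arcs and nodes carry flow.**

Cancel flow on directed cycles, move the flow of parallel arcs to one of them, and delete what is unused.

**2. Every node of $V$ is either *terminal* or *branching*.** A terminal node has one outgoing arc, which leads to $t$. A branching node has at least two, none of which leads to $t$.

A node with an arc to $t$ can send all its flow there. If the only arc leaving $i$ is $(i,j)$ with $j\ne t$, contract $i$ into $j$ and add $d_i$ to $d_j$. In the original network all outlets of $i$ will be assigned to $(i,j)$, so the throughput of $i$ will not exceed that of $j$.

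For the third assumption, form a bipartite graph. It has a vertex $i'$ for every branching node, a vertex $j''$ for every node of $V$, and an edge $i'j''$ for every arc $(i,j)$ with $j\neq t$.

**3. This graph is a forest. Its trees can be ordered so that, for every branching node $i$, the tree of $i''$ comes strictly before the tree of $i'$.**

Along a cycle of the graph, alternately lower and raise the flow until an arc becomes empty. This changes no throughput.

Suppose next that the graph is a forest but no such order exists. Then there are distinct trees $T_1,\dots,T_r$, with $r\geq1$, and nodes $i_1,\dots,i_r$ such that $T_h$ contains $i_h'$ and $i_{h+1}''$ (indices modulo $r$). Along each tree path from $i_h'$ to $i_{h+1}''$, alternately lower and raise the flow by a common amount, beginning and ending with lowering. The throughputs of $i_1,\dots,i_r$ decrease and the others stay the same. Again continue until an arc becomes empty.

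## 3. Balancing criterion

This chapter does not refer to the network. A finite set of *tracks* is given, together with a sequence of *moves* $u=1,\dots,m$. Move $u$ goes from a track $k_u$ to another track $l_u$. Every track has an *error*, initially 0. In move $u$ a real amount $y_u$ is subtracted from the error of $k_u$ and added to that of $l_u$.

The sequence is called *$K$-sparse* if the following holds for every set $W$ of tracks. In a run of consecutive moves none of which joins $W$ to its complement, at most $(K|W|)^2$ moves lie within $W$.

**Theorem 2.** *There is an absolute constant $B$ with the following property. For every $K$-sparse sequence with $K\ge2$ there is a rule which, given $y_1,\dots,y_{u-1}$, names a closed interval of length 1 for $y_u$. However the amounts are taken from these intervals, all errors stay at most $B\sqrt{\ln K}$ in absolute value at all times.*

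The rule may use the whole sequence of moves, but it has no control over the position of $y_u$ inside its interval.

Three lemmas are needed. In the first two, $\mathbf e_u$ is the $u$-th unit vector of $\mathbb R^m$. The construction in Lemma 1 is that of Karingula and Lovett [5]. They use it to choose signs. Here the whole interval of choices that it provides is kept.

**Lemma 1.** *Let $\rho$ be a probability density on $\mathbb R^m$ with mean 0 that vanishes outside a closed convex set $Z$. Suppose that*

$$\int|\rho(\xi+4\mathbf e_u)-\rho(\xi)|\,d\xi\le1\qquad(u=1,\dots,m). \tag{2}$$

*Then there is a rule which, given $\xi_1,\dots,\xi_{u-1}$, names a closed interval of length 1 in $[-2,2]$ for $\xi_u$, such that every resulting vector $\xi$ lies in $Z$.*

**Proof.** Put $\rho_m=\rho$. From a density $\rho_u(\xi,\omega)$ on $\mathbb R^m\times\{0,1\}^{m-u}$ define one with an additional bit:

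$$\rho_{u-1}(\xi,0,\omega)=\tfrac12\max_\pm\rho_u(\xi\pm2\mathbf e_u,\omega),\qquad 
\rho_{u-1}(\xi,1,\omega)=\tfrac12\min_\pm\rho_u(\xi\pm2\mathbf e_u,\omega).$$

Adding the two expressions shows that the total mass, the mean of $\xi$ and the distribution of $\omega$ are preserved. The inequalities (2), summed over the bits, are preserved too, because

$$|\max(a,b)-\max(a',b')|+|\min(a,b)-\min(a',b')|\le|a-a'|+|b-b'|.$$

By (2), the two translates of $\rho_u$ have common mass at least $\frac12$. So the new bit equals 1 with probability at least $\frac14$.

Let $(X_0,\omega_1,\dots,\omega_m)$ have density $\rho_0$. Random vectors $X_u$ will be constructed with

$$\rho_u(X_u,\omega_{u+1},\dots,\omega_m)>0\ \text{ almost surely},\qquad 
\mathbb E X_u=(\xi_1,\dots,\xi_u,0,\dots,0).$$

Both properties hold for $u=0$. Take $X_u=X_{u-1}\pm2\mathbf e_u$. If $\omega_u=0$, at least one sign gives the required positivity, and such a sign is fixed. If $\omega_u=1$, both signs do. In that case take the plus sign with probability $\theta$, using an independent coin.

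As $\theta$ runs through $[0,1]$, the $u$-th coordinate of $\mathbb EX_u$ runs through an interval in $[-2,2]$ of length $4\Pr(\omega_u=1)\ge1$. The rule names a subinterval of length 1. Once $\xi_u$ is known, $\theta$ is set accordingly.

In the end $X_m\in Z$ almost surely, so $\xi=\mathbb EX_m\in Z$. ∎

The next lemma supplies the density. Its proof uses the monotonicity argument familiar from Šidák's inequality [10].

**Lemma 2.** *Let a finite family of nonzero vectors $c\in\mathbb R^m$ and numbers $\lambda_c\ge1$ be given, with*

$$\sum_{c:\ c_u\ne0}\exp(-\lambda_c^2/2)\le\tfrac12\qquad(u=1,\dots,m). \tag{3}$$

*Then $Z=\{\xi:\ |c\cdot\xi|\le8\lambda_c\|c\|_2\text{ for all }c\}$ carries a density as required in Lemma 1.*

**Proof.** Let $\rho$ be the density of $m$ independent normal variables with mean 0 and standard deviation $\sigma=8$, conditioned on $Z$. By symmetry its mean is 0.

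For a unit vector $b$, the density of $b\cdot\xi$ has the form $g(\tau)\pi(\tau)$. Here $g$ is the $N(0,\sigma^2)$ density, and $\pi(\tau)$ is proportional to the Gaussian measure of the section $Z\cap\{b\cdot\xi=\tau\}$. The function $\pi$ is even, and it is log-concave because marginals of log-concave functions are log-concave [8]. So $\pi$ is nonincreasing in $|\tau|$.

Two estimates follow. First, $\mathbb E|\xi_u|\le\sigma$. Second, the integral of $\rho$ over either face of $Z$ belonging to $c$ is at most

$$g(\sigma\lambda_c)\Big/\int_{-\sigma\lambda_c}^{\sigma\lambda_c}g\ \le\ \frac1\sigma\exp(-\lambda_c^2/2).$$

Now integrate the total variation of $\rho$ over all lines parallel to $\mathbf e_u$. The interior of $Z$ contributes $\mathbb E|\xi_u|/\sigma^2\le1/\sigma$. Jumps occur only at faces with $c_u\ne0$, and each such face contributes at most the integral of $\rho$ over it. By (3), the jumps contribute at most $1/\sigma$ together. Hence the left hand side of (2) is at most $4\cdot2/\sigma=1$. ∎

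Now return to the moves. Let $\mathbf 1_k$ be the unit vector of track $k$. Let $A_u$ be the symmetric matrix that replaces the entries at $k_u$ and $l_u$ by their average. For $u<v$ put

$$\varphi^{vu}=\tfrac12A_{u+1}\cdots A_{v-1}(\mathbf 1_{k_v}+\mathbf 1_{l_v}),$$

$$M_{vu}=\varphi^{vu}(l_u)-\varphi^{vu}(k_u),\qquad w_{vu}=\varphi^{vu}(l_u)+\varphi^{vu}(k_u).$$

The entries of $\varphi^{vu}$ are nonnegative and add up to 1, so $|M_{vu}|\le w_{vu}\le1$. Part (a) of the following lemma is a truncated form of a sum-of-squares bound used in load balancing [9].

**Lemma 3.** *Let the sequence be $K$-sparse and let $0<\varepsilon\le1$.*

*(a) For every $v$, the sum of $M_{vu}^2$ over all $u$ with $w_{vu}\le\varepsilon$ is at most $4\varepsilon$.*

*(b) For every $u$, at most $7000K^2\varepsilon^{-6}$ moves $v$ have $w_{vu}>\varepsilon$.*

**Proof.** (a) Let $F(x)=x^2$ for $0\le x\le\varepsilon$ and $F(x)=2\varepsilon x-\varepsilon^2$ for $x\ge\varepsilon$. Follow the nonnegative sum $\sum_kF(\varphi^{vu}(k))$ as $u$ decreases from $v-1$ to 0. It starts at no more than $2\varepsilon$. Each step is an averaging, so by convexity the sum never increases. If $w_{vu}\le\varepsilon$, the step $A_u$ lowers it by exactly $M_{vu}^2/2$. This proves (a).

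(b) Start from $\psi=\mathbf 1_{k_u}+\mathbf 1_{l_u}$ and apply $A_{u+1},A_{u+2},\dots$ in turn. The average formed in move $v$ is $w_{vu}$. The entries of $\psi$ always add up to 2. The sum of their squares starts at 2 and never increases.

The moves are divided into phases. At the start of a phase at most $4/\varepsilon$ entries exceed $\varepsilon/2$. So there is an open interval $(a,b)\subseteq(\varepsilon/2,\varepsilon)$ of length at least $\varepsilon^2/10$ that contains no entry. Let $W$ be the set of tracks with entry at least $b$. Then $|W|\le4/\varepsilon$. The phase ends with the first move that joins $W$ to its complement.

Until that move, entries in $W$ stay at least $b$ and the other entries stay at most $a$. So an average above $\varepsilon$ is formed only within $W$ or in the closing move. By sparsity this happens at most $(4K/\varepsilon)^2+1\le17K^2\varepsilon^{-2}$ times in the phase.

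The closing move lowers the sum of squares by at least $(b-a)^2/2\ge\varepsilon^4/200$. So there are at most $401\varepsilon^{-4}$ phases, a last unfinished one included. The product of the two bounds gives (b). ∎

**Proof of Theorem 2.** Let $e$ be the vector of errors just before move $u$, and write

$$y_u=\tfrac12\big(e(k_u)-e(l_u)\big)+\xi_u .$$

An interval for $\xi_u$ gives an interval of the same length for $y_u$. The move replaces $e$ by $A_ue+\xi_u(\mathbf 1_{l_u}-\mathbf 1_{k_u})$. Therefore the two errors produced by move $v$ are

$$\sum_{u<v}M_{vu}\xi_u\ \pm\ \xi_v . \tag{4}$$

For $h=0,1,2,\dots$ let $c^{vh}\in\mathbb R^m$ have entry $M_{vu}$ at those $u<v$ with $2^{-h-1}<w_{vu}\le2^{-h}$, and entry 0 elsewhere. By Lemma 3(a), $\|c^{vh}\|_2\le2^{1-h/2}$. By Lemma 3(b), for fixed $h$ a coordinate $u$ is nonzero in at most $D_h=7000K^22^{6h+6}$ of these vectors.

Give every nonzero $c^{vh}$ the number

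$$\lambda_h=\sqrt{2\ln(2^{h+2}D_h)}.$$

Then the sum in (3) is at most $\sum_h2^{-h-2}=\frac12$. Lemmas 1 and 2 now give a rule under which (4) is at most

$$2+16\sum_{h\ge0}2^{-h/2}\lambda_h$$

in absolute value. Since $\lambda_h^2=O(\ln K+h)$, this is $O(\sqrt{\ln K})$. ∎

## 4. Solution procedure

The procedure covers the network with disjoint chains, which serve as tracks. An integer flow decides where flow passes from one track to another. Theorem 2 then decides which outlets are used for this.

Put

$$K=\left\lfloor\frac1{4B\gamma\sqrt{\ln(1/\gamma)}}\right\rfloor,\qquad q=\frac1K .$$

The constant $\gamma_0$ is taken so small that $4\le K\le1/\gamma$ for all $\gamma\le\gamma_0$. Then

$$2\gamma B\sqrt{\ln K}\le q/2,\qquad q\le8B\gamma\sqrt{\ln(1/\gamma)}. \tag{5}$$

**Tracks.** Root every tree of assumption 3 at a vertex of the form $j''$. By assumption 2 every vertex $i'$ has a child. Choose one child $j''$ and call $(i,j)$ a *track arc*. The arcs into $t$ are track arcs too.

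Every node of $V$ has one outgoing track arc and at most one incoming track arc. So $V$ is partitioned into chains leading to $t$. These are the tracks. The remaining arcs are called *cross arcs*. By assumption 3 successive arcs of a track lie in strictly later trees. As there are no parallel arcs, a cross arc therefore joins two different tracks.

**Order of events.** An *event* is a cross arc or the supply of a node. Treat the trees in the order of assumption 3. For each tree, first list its cross arcs by increasing depth of their tails. Then list the supplies of the nodes $j$ with $j''$ in that tree.

For a track arc $(i,j)$, the tails of the cross arcs entering $j$ lie deeper than $i'$. So on every track the events occur node by node. At each node the incoming cross arcs come first, then the supply, then the outgoing cross arcs.

The *content* of a track is what it has received so far minus what it has given away. Just after the supply of $i$, the content is the throughput of $i$. After the last event at $i$, it is the flow on the track arc leaving $i$. Consequently, nonnegative values on the cross arcs determine a flow with throughputs at most $U$ if and only if all contents stay in $[0,U]$.

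**Solution Procedure**

1. Along every track, divide the supply into consecutive portions of size $q$ and a final remainder smaller than $q$. The supply of a node may be shared between portions.
2. Replace every portion by a supply 1 at one of the nodes contributing to it, in such a way that these new supplies admit an integer flow to $t$ with throughputs at most $K$.
3. Among such integer flows for the new supplies, take a flow $z$ with minimal total flow on the cross arcs. The cross arcs $u$ with $z_u\ge1$, in the order of events, are the moves.
4. Return to the supplies $d$ and give every track an initial content $2q$. Take the rule of Theorem 2, scaled by the factor $2\gamma$. Go through the events, applying the Connection Rule below.
5. Keep the connection and remove the initial contents.

**Connection Rule.** At a move $u$, let $I_u$ be the interval named by the rule. Assign unused outlets of the tail to $u$, one at a time, until the flow on $u$ equals $qz_u+y_u$ with $y_u\in I_u$. Outlets of a node that are not needed for any move are assigned to its track arc.

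**Justification**

Step 2 is an application of the integrality theorem. For every portion add a node with supply 1, with arcs to the nodes contributing to that portion. Take the given flow, drop the part coming from the remainders, and multiply by $K$. This gives a flow in the enlarged network with throughputs at most $K$. So an integer flow of this kind exists [3], and it selects one contributing node for each portion.

Consider an initial part of a track. The new supplies in it, multiplied by $q$, differ in total from the supplies $d$ in it by at most $q$. Indeed, the difference comes either from the one portion that straddles the end of this part, or from the remainder.

The next lemma shows that Theorem 2 applies in step 4. Bounds of a similar kind for minimal path systems are known from network coding [7].

**Lemma 4.** *The sequence of moves is $K$-sparse.*

**Proof.** Give every track $K$ distinct labels, initially unmarked. The number of marked labels on a track will equal its content under $z$. A unit of supply marks an unmarked label. A unit of flow on a move swaps a marked label on the tail track with an unmarked label on the head track. This is always possible, since the contents stay in $[0,K]$. A marked label stays marked.

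It is claimed that two labels are swapped with each other at most once. Suppose not, and consider two successive swaps of $a$ with $b$, where $a$ is marked at the first. Then $a$ is also marked at the second, so $b$ is unmarked throughout.

Delete the units of flow belonging to these two swaps and to all swaps of $a$ or $b$ in between. Between the two swaps, the effect is to lower by 1 the content of the track that held $a$ at that moment, and to raise by 1 that of the track that held $b$. After the second swap there is no effect.

A track holding $a$ had content at least 1, and a track holding $b$ had content at most $K-1$. So all contents stay in $[0,K]$. This contradicts the minimality of $z$, and the claim follows.

During a run of moves none of which joins $W$ to its complement, the same $K|W|$ labels remain on $W$. Every move within $W$ swaps at least one pair of them, and no pair is swapped twice. So there are at most $(K|W|)^2$ such moves. ∎

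**Lemma 5.** *The Connection Rule can always be carried out, and in step 4 all contents stay in $[0,1+4q]$.*

**Proof.** Suppose the rule has been carried out up to some point. Every move so far has then carried $qz_u+y_u$ with $y_u\in I_u$. The content of a track is

$$2q+q\zeta+\delta+e. \tag{6}$$

Here $\zeta\in[0,K]$ is its content under $z$, the term $\delta$ is the difference in supplies, and $e$ is its error in the sense of Chapter 3. It was shown above that $|\delta|\le q$. By Theorem 2 and (5), $|e|\le q/2$. So (6) lies in $[0,1+4q]$.

Consider the next move $u$, with tail $i$. All flow into $i$ has already been determined. Its throughput is at most $1+4q\le2$, so every outlet of $i$ carries at most $2\gamma$. The unused outlets of $i$ together carry the current content $R$ of its track.

For *every* $y\in I_u$, the errors after the move would again be at most $q/2$ in absolute value. This has two consequences. First, $|y|\le q$, and hence $qz_u+y\ge0$. Second, by (6), the content of the tail track after the move would be nonnegative, so $qz_u+y\le R$.

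Thus $qz_u+I_u$ is a closed interval of length $2\gamma$ inside $[0,R]$. As unused outlets are added one at a time, their total flow rises from 0 to $R$ in steps of at most $2\gamma$. It must meet this interval. ∎

**Proof of Theorem 1.** By Lemma 5, step 4 yields a connection and a corresponding flow with throughputs at most $1+4q$. The initial contents act as additional supplies at the first nodes of the tracks, so removing them raises no throughput. Undo the contractions of Chapter 2 and divide all flows by $1+4q$. This gives a feasible solution of problem Q with value $f_P/(1+4q)$. By (5), inequality (1) holds with $C=32B$. ∎

## 5. Examples

In the examples every intermediate node has $p$ outlets with fraction $1/p$. Where supplies are given, the fractions of the source are proportional to them.

**Example 1: a loss of order $\gamma$ is unavoidable.** Take nodes 1, 2, 3 with supplies $1$, $\frac1{2p}$, $1-\frac1{2p}$ and arcs $(1,2)$, $(1,3)$, $(2,t)$, $(3,t)$. Then $f_P=2$.

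Under any connection, a flow of value 2 gives node 2 a throughput that is an odd multiple of $\frac1{2p}$. The throughputs of nodes 2 and 3 add up to 2, so one of them is at least $1+\frac1{2p}$. With $p=\lceil1/\gamma\rceil$ this gives

$$f_Q\le\frac{f_P}{1+\gamma/4}.$$

So the loss term in Theorem 1 is best possible up to a factor $O(\sqrt{\ln(1/\gamma)})$.

**Example 2: rounding node by node fails.** Put $\delta=\frac1{3p}$ and take a chain $1,2,\dots,n,t$. Node 1 has supply 1 and nodes $2,\dots,n$ have supply $\delta$. Every node $i<n$ also has an arc to a side node of its own, which has supply $1-\delta$ and an arc to $t$.

The maximal flow of problem P has value $n$ and is unique. It sends the fraction $\delta$ along every side arc. Rounding to the nearest multiple of $1/p$ closes all side arcs. Node $n$ then has throughput $1+(n-1)\delta$, which is unbounded for every fixed $p$.

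**Example 3: some condition on the capacities is needed.** Let the source feed one node of capacity $n$, with arcs to $n$ terminal nodes of capacity 1. With free division the flow value is $n$. Any connection reaches at most $p$ of the terminal nodes, so its flow value is at most $p$.

## Remarks

1. Large fractions may be present if there are enough small ones. Suppose that at every intermediate node the fractions not exceeding $\gamma$ add up to at least $\eta>0$, and that $\gamma'=\gamma/\eta\le\gamma_0$. Then, for unit node capacities,
$$f_Q\ge\frac{\eta f_P}{1+C\gamma'\sqrt{\ln(1/\gamma')}}.$$
To see this, run the procedure with $\gamma'$. Put an additional amount $(1+4q)(1-\eta)/\eta$ on every track, without counting it in the content. A node reached with content $R\le1+4q$ has throughput between $R/\eta$ and $(1+4q)/\eta$. Its small outlets carry at least $R$ together and at most $2\gamma'$ each. So Lemma 5 holds when only small outlets are assigned to moves.

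2. Reversing all arcs gives the same theorem for networks in which the sink and the intermediate nodes are blending nodes, and an incoming arc is chosen for each ingredient.

## References

[1] J. Chen, R.D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta, (Almost) tight bounds and existence theorems for single-commodity confluent flows, *J. ACM* 54 (2007).

[2] P. Donovan, F.B. Shepherd, A. Vetta and G. Wilfong, Degree-constrained network flows, *Proc. 39th ACM STOC* (2007), 681–688.

[3] L.R. Ford and D.R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.

[4] S. Guo, E.X. Fang and J. Lu, Vector balancing via directional total variation, arXiv:2609.11189 (2026).

[5] S.R. Karingula and S. Lovett, An elementary proof of the Komlós conjecture, arXiv:2609.20979 (2026).

[6] J. Koene, *Maximal flow through a processing network with the source as the only processing node*, Department of Mathematics, Eindhoven University of Technology.

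[7] M. Langberg, A. Sprintson and J. Bruck, The encoding complexity of network coding, *IEEE Trans. Inform. Theory* 52 (2006), 2386–2397.

[8] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973), 335–343.

[9] T. Sauerwald and H. Sun, Tight bounds for randomized load balancing on arbitrary network topologies, *Proc. 53rd IEEE FOCS* (2012), 341–350.

[10] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967), 626–633.

[11] J. Zhou et al., WCMP: weighted cost multipathing for improved fairness in data centers, *Proc. EuroSys* (2014).
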